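# Robust output-feedback path following for underactuated spatial vehicles with reversible thrust: arbitrarily small pose errors and their thrust cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies an uncertain rigid vehicle that follows a non-parametrized 3D path using a reversible surge thrust and three torques, with only position and attitude measured. For this task, Łakomy and Michałek proved local ultimate boundedness under small disturbances and large damping, with an orientation bound that cannot be made small. We propose an oscillatory cascaded controller that reduces the whole pose error to $O(1/F)$, where $F$ is a sufficiently large thrust limit.

The result is global in the initial pose and semiglobal in the initial velocity. It needs no damping, and it allows any inertia matrix from a known compact set and measurable disturbances with any known bound. The path must be uniformly regular and nowhere vertical, and the unknown lateral force must obey a growth condition.

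Let $D$ be the worst-case lateral force demand, and let $Y>D$ be the product of the permitted ripples of linear impulse and angular velocity. For large $F$, the attitude error relative to a frame travelling along the path is at most $X/F$, for any $X>D+D^2/(2(Y-D))$. For connected paths with periodic reference velocities, no controller can improve this worst-case constant or the threshold $Y=D$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p,\ R$ | position and attitude |
| $\nu=(v,\omega)$ | body-frame velocities |
| $M;\ P,\ L$ | inertia matrix; linear and angular impulse |
| $\tau_u,\ \tau_o$ | surge thrust and control torque |
| $f,\ g$ | unknown force and torque |
| $F,\ \varepsilon=1/F$ | thrust limit and its reciprocal |
| $\Lambda,\ \Omega$ | permitted ripples of $P$ and $\omega$ |
| $(\cdot)_d$ | quantity associated with the guiding frame |

## 1. Introduction

Airships and underwater robots are often built with a single main thruster and no lateral propulsion. Their position can nevertheless be controlled accurately, for example by Lyapunov-based [2] or prescribed-performance [3] state feedback. When the path is an intersection of two surfaces, vector-field guidance [4] avoids computing the distance to it. Recent work treats uncertain dynamics by combining such guidance with state feedback [5], and gives local observer-based tracking guarantees when some velocities are measured [6].

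Łakomy and Michałek [1] addressed the case in which the dynamics are uncertain and only the configuration is measured. Their Proposition 1 shows that a Vector Field Orientation – Active Disturbance Rejection (VFO-ADR) controller makes the path-following errors ultimately bounded. It assumes:

- small initial errors;
- equal and sufficiently large sway and heave damping;
- a roll angle that vanishes after a finite time;
- sufficiently small a priori bounds on the state-dependent total disturbance and on its derivative.

The positional bound in [1] can be made arbitrarily small. The bound on the whole error cannot [1, Lemma 5], because the vehicle opposes lateral forces by holding a steady inclination to the path.

In this paper we remove the four restrictions and make the whole error arbitrarily small, with the same sensors and the same actuated axes. We also determine how much thrust this accuracy costs. We require known bounds on the uncertainty, a growth condition on the lateral force, and a rapidly reversible thrust.

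The controller is a cascade. Its kinematic level moves a guiding frame onto the path. Its dynamic level rocks the vehicle by an angle of order $1/F$, in step with a thrust oscillation of order $F$. The product of the two oscillations is a lateral force of order one, which is adjusted from position samples.

It is known that oscillations can approximate infeasible motions. The closest results are the model-based tracking theorems for mechanical systems and ellipsoidal submarines [7–9], and the transverse-function controllers [10–12], which use velocity feedback. Sampled oscillatory feedback for kinematic vehicle models appears in [13], and adaptive output feedback for planar vessels in [14]. We borrow high-amplitude averaging from [7], the area interpretation of oscillatory inputs from [15], filtered position feedback from [16], and unit-vector feedback from [17]. The extremal problem behind our waveforms is an anisotropic Cheeger problem [18].

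To our knowledge, two results are new. Proposition 1 gives full-pose accuracy $O(1/F)$ for uncertain spatial dynamics from configuration measurements alone, with velocities bounded independently of $F$. Proposition 2 gives a lower bound for all controllers that keep prescribed velocity ripples. On connected paths with periodic reference velocities, the two bounds on the worst-case attitude error have the same leading constant.

*Notation.* The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. For $u\in\mathbb R^3$ we write $u_\perp=u-u_1e_1$ and $S(u)u'=u\times u'$. For $Q\in SO(3)$, $\angle Q$ is the rotation angle, and $a(Q)$ is defined by $S(a(Q))=(Q-Q^\top)/2$, so that $\|a(Q)\|=\sin\angle Q$. The map $\operatorname{sat}u=u/\max\{1,\|u\|\}$ is 1-Lipschitz. "Ultimately" means for all sufficiently large $t$.

## 2. Preliminaries

### 2.1. Mathematical model of the vehicle

The vehicle is described by Kirchhoff's equations [19]:

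$$\dot p=Rv,\qquad \dot R=RS(\omega),\qquad \begin{bmatrix}P\\L\end{bmatrix}=M\nu,\qquad M=\begin{bmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{bmatrix},\tag{1}$$

$$\dot P=P\times\omega+\tau_ue_1+f,\qquad \dot L=L\times\omega+P\times v+\tau_o+g.\tag{2}$$

This is the model of [1] without sway and heave actuation, with the Coriolis terms written out. Damping, restoring forces, unmodelled effects and disturbances are collected in $f$ and $g$. These functions of $(t,p,R,\nu)$ are measurable in $t$ and continuous in the state. Solutions are understood in the Carathéodory sense and need not be unique.

**Assumption 1.** Only $p$ and $R$ are measured.

**Assumption 2.** The constant matrix $M$ belongs to a known compact set $\mathcal M$ of symmetric positive definite matrices. For known continuous functions $b_0$ and $b$, nondecreasing in each argument,

$$|f_1|+\|g\|\le b_0(\|\nu\|),\qquad \|f_\perp\|\le b(|P_1|,\|P_\perp\|,\|\omega\|).$$

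**Assumption 3.** For every $c>0$,

$$\sup_{\Lambda,\Omega>0}\big[\Lambda\Omega-b(\Lambda+c,\,c,\,\Omega+c)\big]=\infty.$$

*Remark 1.* Assumption 3 holds if

$$b(r_1,r_2,r_3)\le b_1(r_2,r_3)+r_1\big(b_2(r_2)+\kappa r_3\big)$$

for some $\kappa<1$ and arbitrary functions $b_1,b_2$. Indeed, it suffices to fix a large $\Omega$ and let $\Lambda\to\infty$. The same is true with $r_1$ and $r_3$ interchanged on the right-hand side.

The assumption therefore covers bounded forces of any size together with linear damping given by any matrix, including a zero or destabilizing one. If $M_{12}=0$, it also covers every force bounded by a function of $\|v\|$, such as quadratic drag and lift.

### 2.2. Reference path definition

Let $\mathcal D\subset\mathbb R^3$ be open and let $s=(s_1,s_2)\in C^3(\mathcal D)$. The path is the nonempty set $\mathcal S_d=\{p\in\mathcal D:s(p)=0\}$. We use a uniform version of the regularity conditions of [1].

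**Assumption 4.** For some $\bar s>0$, the tube $\mathcal T=\{p\in\mathcal D:\|s(p)\|\le\bar s\}$ is closed in $\mathbb R^3$. On $\mathcal T$, the derivatives of $s$ of orders one to three are bounded, and $\|e_3\times(\nabla s_1\times\nabla s_2)\|$ is bounded away from zero.

Fix a speed $U>0$, a direction of travel

$$\vartheta=\pm\frac{\nabla s_1\times\nabla s_2}{\|\nabla s_1\times\nabla s_2\|},$$

and $\xi_d=\pm1$ for forward or backward motion. The reference attitude $\mathcal R(p)\in SO(3)$ has first column $\xi_d\vartheta$ and second column $\xi_d\,e_3\times\vartheta/\|e_3\times\vartheta\|$. It is tangent to the path and has zero roll. On $\mathcal T$, the map $\mathcal R$ has bounded first and second derivatives, and its pitch angle stays away from $\pm\pi/2$.

For a moving frame $(p_d,R_d)$, let $\nu_d=(v_d,\omega_d)$ be its body velocity, as in (1), and put

$$P_d=M_{11}v_d+M_{12}\omega_d,\qquad \mu_d=\dot P_d+\omega_d\times P_d.$$

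We call the motion of the frame *nominal* if $p_d\in\mathcal S_d$, $\dot p_d=U\vartheta(p_d)$ and $R_d=\mathcal R(p_d)$.

### 2.3. Control objectives

As in [1], the error $e_{2\pi}\in\mathbb R^5$ consists of $s_1(p)$, $s_2(p)$ and the differences between the roll, pitch and yaw angles of $\mathcal R(p)$ and $R$. The angle differences are reduced to $[-\pi,\pi)$.

We want $\|e_{2\pi}\|$ to be ultimately small under the constraint $|\tau_u|\le F$. To exclude unbounded velocity oscillations, we also require that, ultimately,

$$\|P-P_d\|\le\Lambda,\qquad\|\omega-\omega_d\|\le\Omega\tag{3}$$

along a nominal motion, where $\Lambda,\Omega>0$ do not depend on $F$. For $M_{11}=mI$ and $M_{12}=0$, the first inequality reads $\|v-v_d\|\le\Lambda/m$.

With suprema taken over $M\in\mathcal M$ and all nominal motions, define

$$d(r)=\sup b\big(|P_{d1}|+\Lambda+r,\ \|P_{d\perp}\|+r,\ \|\omega_d\|+\Omega\big),$$

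$$D=d(0)+\sup\|\mu_{d\perp}\|,\qquad Y=\Lambda\Omega.\tag{4}$$

The function $d$ is continuous, since $b$ is uniformly continuous on bounded sets. The demand $D$ is the bound on the unknown lateral force plus the lateral force needed to turn along the path. Finally, let

$$\Phi(X,Y)=X+Y-\sqrt{X^2+Y^2},\qquad X^*(D,Y)=D+\frac{D^2}{2(Y-D)}.\tag{5}$$

For positive arguments, $\Phi$ is symmetric, homogeneous of degree one, strictly increasing in each argument, and smaller than $\min\{X,Y\}$. It tends to $Y$ as $X\to\infty$. For $D<Y$, the equation $\Phi(X,Y)=D$ has the solution $X=X^*(D,Y)$.

## 3. The design of the oscillatory controller

### 3.1. Kinematic-level guiding frame

Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1$. Choose any $p_d(0)\in\mathcal T$, for instance $p(0)$ if it lies in the tube. Choose $\theta_0$ with $\|\theta_0\|\le\pi$ and $\mathcal R(p_d(0))\exp S(\theta_0)=R(0)$. With $J=\partial s/\partial p$ evaluated at $p_d$, set

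$$\dot p_d=U\vartheta(p_d)+\dot\chi\,J^\top(JJ^\top)^{-1}s(p_d(0)),\qquad R_d=\mathcal R(p_d)\exp S(\chi\theta_0).\tag{6}$$

Then $s(p_d(t))=\chi(t)s(p_d(0))$. Hence the frame is defined for all $t\ge0$, stays in $\mathcal T$, and moves nominally for $t\ge1$. Moreover, $R_d(0)=R(0)$. By Assumption 4,

$$\|\nu_d\|\le c_d,\qquad\|\dot\nu_d\|\le c_d,$$

with $c_d$ independent of the initialization. No parametrization of the path is used.

### 3.2. Thrust and attitude waveforms

The following lemma is proved in Appendix A. Part (b) supplies the waveforms, and part (a) shows that they can be chosen nearly optimal.

**Lemma 1.**

*(a) Let $x,y$ be Lipschitz on an interval of length $h$, with $|x|\le\Lambda$, $|\dot x|\le F$, $|y|\le\alpha$ and $|\dot y|\le\Omega$. Then*

$$\int y\dot x\,dt\le h\,\Phi(F\alpha,\Lambda\Omega)+4\Lambda\alpha.$$

*(b) If $0<G<\Phi(X,\Lambda\Omega)$, there exist $T>0$ and $x,y\in C_c^\infty(0,T)$ such that*

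$$\max|x|<\Lambda,\quad\max|x'|<1,\quad\max|y|<X,\quad\max|y'|<\Omega,$$

$$\int_0^Tx\,d\sigma=0,\qquad\frac1T\int_0^Tx'y\,d\sigma=G.\tag{7}$$

We use two such waveforms. The *acquisition waveform* has parameters $(\Lambda_0,\Omega_0,X_0,G_0)$, and the *steady waveform* has parameters $(\Lambda,\Omega,X,G_1)$.

Time is divided into blocks $[t_k,t_{k+1})$, with $t_0=0$. Block $k$ uses the acquisition waveform if $t_k<t_*$ and the steady waveform otherwise. Its length is $h_k=\varepsilon T$, where $\varepsilon=1/F$. Below, $x,y,T,G$ refer to the current waveform, and $x,y,x',y'$ are evaluated at $\sigma=(t-t_k)/\varepsilon$. A subscript $k$ denotes a value at $t_k$.

### 3.3. Dynamic-level controller

Let $\tilde p=p-p_d$. The commanded mean force is $w_0=0$ on the first block. For $k\ge1$ it is computed from position samples:

$$\hat z_k=R_d(t_k)^\top\Big[\frac{\tilde p_k-\tilde p_{k-1}}{h_{k-1}}+\lambda\operatorname{sat}\tilde p_k\Big],$$

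$$w_k=-H\operatorname{sat}(\hat z_{k1}/\varepsilon)\,e_1-G\operatorname{sat}(\hat z_{k\perp}/\varepsilon).\tag{8}$$

Put $n_k=w_{k\perp}/G$, so that $\|n_k\|\le1$. On block $k$, the thrust and the commanded attitude are

$$\tau_u=\varepsilon^{-1}x'+w_{k1},\qquad R_c=R_d\exp S(\theta),\qquad\theta=\varepsilon y\,e_1\times n_k.\tag{9}$$

The signal $\theta$ is smooth, because $y$ vanishes near the ends of each block. With $E=R_c^\top R$ and $a=a(E)$, the torque is

$$\tau_o=-\varepsilon^{-4}(2a-\hat a),\qquad\dot{\hat a}=\varepsilon^{-2}(a-\hat a),\qquad\hat a(0)=0.\tag{10}$$

The law (6), (8)–(10) uses neither the velocities nor $M$, $f$ or $g$. The waveforms and the constants $H,\lambda,t_*$ are selected in Section 4.3.

## 4. Main results and stability analysis

### 4.1. Error dynamics of the subsystems

On each block $\theta$ has a fixed direction, so the body rate of $R_c$ is $\omega_c=\exp(-S(\theta))\omega_d+\dot\theta$. The rate error $\tilde\omega=\omega-E^\top\omega_c$ satisfies $\dot E=ES(\tilde\omega)$, and

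$$\dot a=\tfrac12\big((\operatorname{tr}E)I-E^\top\big)\tilde\omega,\qquad\dot{\tilde\omega}=\dot\omega+\tilde\omega\times E^\top\omega_c-E^\top\dot\omega_c.\tag{11}$$

We collect the scaled attitude errors in

$$\zeta=(\zeta_1,\zeta_2,\zeta_3)=\big(\varepsilon^{-2}a,\ \tilde\omega,\ \varepsilon^{-2}(a-\hat a)\big).$$

For the translational subsystem, let $Q=R_d^\top R=\exp(S(\theta))E$ and

$$q=QP-P_d-xe_1,\qquad z=M_{11}^{-1}q+\lambda R_d^\top\operatorname{sat}\tilde p,\qquad V=z^\top M_{11}z.$$

Thus $q$ is the impulse error with the intended ripple removed. Equation (2) gives $\frac{d}{dt}(RP)=R(\tau_ue_1+f)$, and therefore

$$\dot q=-\omega_d\times(q+xe_1)-\mu_d+Q(\tau_ue_1+f)-\varepsilon^{-1}x'e_1.\tag{12}$$

The position error obeys

$$\dot{\tilde p}=R_d(Qv-v_d),\qquad M_{11}(v-v_d)=P-P_d-M_{12}(\omega-\omega_d).\tag{13}$$

### 4.2. Statement of the main results

**Proposition 1.** *Let Assumptions 1–4 hold and let $\Lambda,\Omega>0$ satisfy $D<Y$. Fix $X>X^*(D,Y)$ and $\bar\nu>0$. Then there exist waveforms and constants $H,\lambda,t_*,C,F_0$ with the following property.*

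*For every $F\ge F_0$, every vehicle satisfying Assumption 2, every initial pose in $\mathbb R^3\times SO(3)$ and every initial velocity with $\|\nu(0)\|\le\bar\nu$, each maximal solution of (1), (2), (6), (8)–(10) is defined on $[0,\infty)$ and satisfies:*

*P1. $|\tau_u|\le F$, $\|\nu\|\le C$ and $\|\tau_o\|\le CF^2$ for all $t\ge0$, and $\|\tau_o\|\le CF$ for $t\ge C/F$.*

*P2. Ultimately, the ripple bounds (3) hold and*

$$\angle(R_d^\top R)\le\frac XF,\qquad\|p-p_d\|\le\frac CF,\qquad\|e_{2\pi}\|\le\frac CF.$$

Ripples with $D<Y$ always exist. This follows from Assumption 3 with $c\ge\sup\max\{\|P_d\|,\|\omega_d\|\}$. Hence Assumptions 1–4 alone allow the whole error to be made arbitrarily small.

The next result applies to arbitrary inputs, including those computed from the full state and an exact model.

**Proposition 2.** *Let Assumption 4 hold, and fix a nominal motion and $\Lambda,\Omega>0$. Consider a vehicle satisfying Assumption 2 with $f_\perp=(f_0-\Delta\nu)_\perp$, where $f_0\in\mathbb R^3$ and $\Delta\in\mathbb R^{3\times6}$ are constant. Suppose that*

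$$\psi=(\mu_d+\Delta\nu_d-f_0)_\perp$$

*is uniformly continuous and that $D_0=\limsup_{t\to\infty}\|\psi(t)\|>0$.*

*For $j=1,2,\dots$, consider a solution with $|\tau_u|\le F_j$ and arbitrary torque which ultimately satisfies (3) and*

$$\angle(R_d^\top R)\le\alpha_j,\qquad\|p-p_d\|\le\beta_j.$$

*If $\alpha_j,\beta_j\to0$, then $D_0\le Y$ and*

$$\liminf_{j\to\infty}F_j\alpha_j\ge X^*(D_0,Y),$$

*where $X^*(Y,Y)=\infty$.*

**Corollary 1.** *Let Assumptions 1–4 hold with $D>0$. Suppose that the path is connected, that its nominal velocity $\nu_d$ is periodic, and that $b\ge d(0)$ everywhere. Consider controllers that ultimately keep (3) for all vehicles of Assumption 2.*

*If $Y<D$, such controllers cannot make the pose error relative to a nominal motion arbitrarily small. If $Y>D$, they can. In that case, among controllers whose ultimate pose error tends to zero as $F\to\infty$, the best worst-case ultimate attitude error is $(X^*(D,Y)+o(1))/F$.*

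Closed paths, straight lines and helices with a vertical axis have periodic $\nu_d$. This includes both test paths of [1]. The condition $b\ge d(0)$ says that a constant lateral force of size $d(0)$ is admissible. Replacing $b$ by $\max\{b,d(0)\}$ enforces it without affecting $D$ or Assumption 3.

### 4.3. Proof of Proposition 1

We first select the parameters. The analysis is then divided into four lemmas, concerning the attitude loop, a single block, the velocity error and the position error.

**Auxiliary constants.** Let $\underline mI\preceq M\preceq\bar mI$ on $\mathcal M$, and put

$$\bar V=\bar m\Big[\frac{\bar m}{\underline m}(\bar\nu+c_d)+1\Big]^2+2,\qquad\bar z=\sqrt{\bar V/\underline m},\qquad c_1=\bar m(2c_d+1),$$

$$K=\bar mc_d(1+c_d)+c_1(\bar z+1)+2,\qquad c=\bar m(\bar z+1+c_d)+c_d+1.$$

The first term of $K$ bounds $\|\mu_d\|$.

**Acquisition waveform.** By Assumption 3, choose $\Lambda_0,\Omega_0$ such that

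$$G_0:=b(\Lambda_0+c,\,c,\,\Omega_0+c)+K<\Lambda_0\Omega_0.$$

Choose $X_0$ with $\Phi(X_0,\Lambda_0\Omega_0)>G_0$, and apply Lemma 1(b).

**Steady waveform.** Since $X>X^*(D,Y)$, we can choose $G_1\in(D,\Phi(X,Y))$ and apply Lemma 1(b) again. Put $\gamma=\min\{1,(G_1-D)/3\}$. Choose $\lambda\in(0,1]$ and $t_*$ such that

$$d(3\bar m\lambda)+2c_1\lambda\le d(0)+\gamma,\qquad t_*=1+2\sqrt{\bar m\bar V}/\gamma.\tag{14}$$

**Working region and surge gain.** Let $N\succ0$ be the lower right $3\times3$ block of $M^{-1}$, and let

$$A_N=\begin{bmatrix}0&I&0\\-N&0&-N\\0&I&-I\end{bmatrix}.$$

Diagonalizing $N$ splits $A_N$ into blocks with characteristic polynomials $\varsigma^3+\varsigma^2+2n\varsigma+n$, where $n>0$. These are Hurwitz because $2n>n$. By compactness of $\mathcal M$, there are $c_2\ge1$ and $c_3>0$ with $\|e^{A_Nt}\|\le c_2e^{-c_3t}$ for all $M\in\mathcal M$ and $t\ge0$.

Put $Z=c_2(\bar\nu+c_d)+1$ and consider the region

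$$V\le\bar V,\qquad\|\zeta\|\le Z.\tag{15}$$

In this region $\|z\|\le\bar z$ and $\|q\|\le\bar m(\bar z+1)$. Consequently,

$$\|P\|\le c+\max\{\Lambda,\Lambda_0\},\qquad\|\omega\|\le Z+c_d+\max\{\Omega,\Omega_0\}.$$

Hence $\|\nu\|\le\nu^*$ for a constant $\nu^*$ independent of $H$ and $\varepsilon$. We set $H=b_0(\nu^*)+K$.

All parameters except $\varepsilon$ are now fixed. From here on, $\varepsilon$ is sufficiently small. The constants in $O(\cdot)$ and the generic constants $C$ do not depend on $\varepsilon$, time, the vehicle or the initial state.

Since $Q(0)=E(0)=I$, we have $V(0)\le\bar V-2$ and $\|\zeta(0)\|\le\bar\nu+c_d$. Let $t^\dagger>0$ be the supremum of the times up to which the solution exists and satisfies (15).

**Lemma 2.** *On $[0,t^\dagger)$ we have $\angle E=O(\varepsilon^2)$,*

$$\|\zeta(t)\|\le(Z-1)e^{-c_3t/\varepsilon^2}+C\varepsilon,\tag{16}$$

$$P-P_d=q+xe_1+O(\varepsilon),\qquad\omega-\omega_d=\dot\theta+\tilde\omega+O(\varepsilon).\tag{17}$$

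*In particular, $\zeta=O(\varepsilon)$ for $t\ge t_1$. The integral of $\|\tilde\omega\|$ over any block, including the first, is $O(\varepsilon^2)$.*

**Lemma 3.** *On $[0,t^\dagger)$, both $\dot q$ and $\dot z$ are $O(1)$. If $t_{k+1}<t^\dagger$, then*

$$\tilde p_{k+1}-\tilde p_k=h_k\big[R_d(t_k)M_{11}^{-1}q_k+O(\varepsilon)\big],\qquad\hat z_{k+1}=z_{k+1}+O(\varepsilon),\tag{18}$$

$$M_{11}(z_{k+1}-z_k)=h_k(w_k+\rho_k),\qquad\|\rho_k-\langle f-\mu_d\rangle_k\|\le c_1(\|z_k\|+\lambda)+C\varepsilon,\tag{19}$$

*where $\langle\cdot\rangle_k$ is the mean over block $k$.*

**Lemma 4.** *We have $t^\dagger=\infty$, and $z=O(\varepsilon)$ on every block with $t_k\ge t_*$.*

**Lemma 5.** *Ultimately, $\tilde p$, $q$ and $e_{2\pi}$ are $O(\varepsilon)$.*

These lemmas imply the proposition. By Lemma 4, the solution is global and $\|\nu\|\le\nu^*$. For large $F$,

$$|\tau_u|\le F\max|x'|+H\le F.$$

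Since $\tau_o=-\varepsilon^{-2}(\zeta_1+\zeta_3)$, Lemma 2 gives the torque bounds. This proves P1.

Ultimately the steady waveform is in use, and $q$ and $\tilde\omega$ are $O(\varepsilon)$. Then (17) and the strict inequalities in (7) give (3). Likewise,

$$\angle Q\le\varepsilon\max|y|+C\varepsilon^2\le X\varepsilon.$$

The remaining bounds in P2 are those of Lemma 5. ∎

### 4.4. Proofs of Lemmas 2–5

*Proof of Lemma 2.* We have $\sin\angle E=\|a\|\le Z\varepsilon^2$ and $E(0)=I$. By continuity, $\angle E=O(\varepsilon^2)$. Hence $Q=I+O(\varepsilon)$, and (17) follows from the definitions of $q$ and $\tilde\omega$.

By (9), $\omega_c=O(1)$, while $\dot\omega_c$ and $\tau_u$ are $O(1/\varepsilon)$. The velocities, and therefore $f$ and $g$, are bounded in the region (15). Thus (2) gives $\dot\omega=N\tau_o+O(1/\varepsilon)$. Equations (10) and (11) now yield

$$\dot a=\tilde\omega+O(\varepsilon^2),\qquad\dot{\tilde\omega}=-\varepsilon^{-2}N(\zeta_1+\zeta_3)+O(1/\varepsilon).$$

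It follows that $\dot\zeta=\varepsilon^{-2}A_N\zeta+O(1/\varepsilon)$, and variation of constants gives (16). The last two claims follow from (16), because each block has length equal to one of two fixed multiples of $\varepsilon$. ∎

*Proof of Lemma 3.* Since $(e_1\times n_k)\times e_1=n_k$, Lemma 2 gives $Qe_1=e_1+\varepsilon yn_k+O(\varepsilon^2)$. Therefore

$$\tau_uQe_1-\varepsilon^{-1}x'e_1=w_{k1}e_1+x'y\,n_k+O(\varepsilon),$$

and (12) becomes

$$\dot q=w_{k1}e_1+x'y\,n_k+f-\mu_d-\omega_d\times(q+xe_1)+O(\varepsilon).$$

Hence $\dot q=O(1)$. As $\dot R_d$ and $\dot{\tilde p}$ are bounded, also $\dot z=O(1)$.

The signals $q$, $\omega_d$ and $R_d$ vary by $O(\varepsilon)$ over a block. Integrating the last equation and using (7), we obtain

$$q_{k+1}-q_k=h_k\big[w_k+\langle f-\mu_d\rangle_k-\omega_d(t_k)\times q_k+O(\varepsilon)\big].\tag{20}$$

Next, (13) and (17) give

$$\dot{\tilde p}=R_d(t_k)M_{11}^{-1}\big[q_k+xe_1-M_{12}(\dot\theta+\tilde\omega)\big]+O(\varepsilon).$$

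Over the block, $x$ and $\dot\theta$ integrate to zero, and $\tilde\omega$ integrates to $O(\varepsilon^2)$. This proves the first relation in (18). The second follows from it by (8), because $q$ and $R_d$ vary by $O(\varepsilon)$.

Finally, $\|M_{11}^{-1}q_k\|\le\|z_k\|+\lambda$, so

$$\|\omega_d(t_k)\times q_k\|\le\bar mc_d(\|z_k\|+\lambda).$$

By (18), the increment of $R_d^\top\operatorname{sat}\tilde p$ over the block has norm at most $h_k(c_d+\|z_k\|+\lambda+C\varepsilon)$. Combining these two bounds with (20) and $\lambda\le1$ gives (19). ∎

*Proof of Lemma 4.* Let $k\ge1$ and $t_{k+1}<t^\dagger$. We claim that

$$|\rho_{k1}|\le H-\gamma,\qquad\|\rho_{k\perp}\|\le G-\gamma\tag{21}$$

on every acquisition block, and on every steady block with $\|z_k\|\le\lambda$.

In both cases, (19) gives $|\rho_{k1}|\le b_0(\nu^*)+K-2+C\varepsilon\le H-\gamma$.

On an acquisition block, Lemma 2 yields

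$$|P_1|\le\Lambda_0+c,\qquad\|P_\perp\|\le c,\qquad\|\omega\|\le\Omega_0+c.$$

Hence $\|\rho_{k\perp}\|\le G_0-2+C\varepsilon\le G_0-\gamma$.

On a steady block the guiding motion is nominal. If $\|z_k\|\le\lambda$, then $\|q\|\le2\bar m\lambda+C\varepsilon$ throughout the block. By Lemma 2,

$$\|P-P_d-xe_1\|\le3\bar m\lambda,\qquad\|\omega-\omega_d\|\le\Omega.$$

Thus $\|f_\perp\|\le d(3\bar m\lambda)$. By (4), (14) and (19),

$$\|\rho_{k\perp}\|\le D+\gamma+C\varepsilon\le G_1-\gamma.$$

This proves the claim.

For every vector $u$ we have $u^\top\operatorname{sat}(u/\varepsilon)\ge\|u\|-\varepsilon$. Therefore (8) and (18) imply

$$z_k^\top w_k\le-H|z_{k1}|-G\|z_{k\perp}\|+C\varepsilon.$$

Whenever (21) holds, it follows that

$$V_{k+1}=V_k+2h_kz_k^\top(w_k+\rho_k)+O(h_k^2)\le V_k-2\gamma h_k\|z_k\|+C_1\varepsilon h_k.$$

If $\gamma\|z_k\|\ge C_1\varepsilon$, then $V_{k+1}\le V_k-\gamma h_k\sqrt{V_k/\bar m}$. Otherwise $V_{k+1}=O(\varepsilon^2)$. In both cases,

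$$\sqrt{V_{k+1}}\le\max\Big\{\sqrt{V_k}-\frac{\gamma h_k}{2\sqrt{\bar m}},\ C_2\varepsilon\Big\}.\tag{22}$$

By Lemma 3, $V_1\le\bar V-2+C\varepsilon$. Inequality (22) holds on all later acquisition blocks. Since $t_1\le1$, the choice of $t_*$ in (14) gives $\sqrt{V_k}\le C_2\varepsilon$ at the start of the first steady block, if that block starts before $t^\dagger$. In particular, $\|z_k\|\le\lambda$ there. By induction, (21) and $\sqrt{V_k}\le C_2\varepsilon$ then persist up to $t^\dagger$.

Between samples, $V$ changes by $O(\varepsilon)$. Hence $V\le\bar V-1$ on $[0,t^\dagger)$. By (16), also $\|\zeta\|\le Z-\frac12$ on this interval. If $t^\dagger$ were finite, the solution would be bounded on $[0,t^\dagger)$ and would continue beyond $t^\dagger$ inside the region (15). This contradicts the definition of $t^\dagger$. ∎

*Proof of Lemma 5.* For $t_k\ge t_*$, Lemma 4 and (18) give

$$\tilde p_{k+1}=\tilde p_k-h_k\lambda\operatorname{sat}\tilde p_k+O(\varepsilon h_k).$$

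Since $h_k\lambda\le1$,

$$\|\tilde p_{k+1}\|\le\|\tilde p_k\|-h_k\lambda\min\{1,\|\tilde p_k\|\}+C\varepsilon h_k.$$

For $C\varepsilon\le\lambda/2$, the sequence enters the unit ball, stays there, and satisfies $\limsup_k\|\tilde p_k\|\le C\varepsilon/\lambda$. Between samples, $\tilde p$ changes by $O(\varepsilon)$. Thus, ultimately, $\tilde p=O(\varepsilon)$ and

$$q=M_{11}(z-\lambda R_d^\top\operatorname{sat}\tilde p)=O(\varepsilon).$$

The tube $\mathcal T$ is closed and $\partial s/\partial p$ is bounded on it, so it contains a ball of fixed radius about each point of the path. Hence $s(p)=O(\varepsilon)$ and $\mathcal R(p)=R_d+O(\varepsilon)=R+O(\varepsilon)$. The Euler angles, taken modulo $2\pi$, are locally Lipschitz uniformly over attitudes whose pitch stays away from $\pm\pi/2$. Therefore $e_{2\pi}=O(\varepsilon)$. ∎

### 4.5. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* We work at times late enough for the assumed bounds to hold, and drop the index $j$. By (3), the velocities and $f$ are bounded independently of $j$. So are all constants below.

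Put $Q=R_d^\top R$, $q=QP-P_d$ and $\tilde\nu=\nu-\nu_d$. The vector $\varrho=(R_d^\top\tilde p,\ a(Q))$ is $O(\alpha+\beta)$. The kinematic identities in (11) and (13), applied with $R_c=R_d$, give

$$\dot\varrho=\tilde\nu+O(\alpha+\beta).$$

Moreover, $q=[M_{11}\ \ M_{12}]\tilde\nu+O(\alpha)$, and $\omega_d$ is Lipschitz. Integration by parts shows that, over any interval of length at most one,

$$\int\tilde\nu\,dt,\quad\int q\,dt,\quad\int\omega_d\times q\,dt\quad\text{are }O(\alpha+\beta).\tag{23}$$

Fix $\delta\in(0,D_0/2)$. Choose $h\in(0,1]$ such that $\psi$ varies by at most $\delta$ on intervals of length $2h$. Choose a late time $\bar t$ with $\|\psi(\bar t)\|\ge D_0-\delta$, and let $n=\psi(\bar t)/\|\psi(\bar t)\|$. Then $n\perp e_1$, and $n^\top\psi\ge D_0-2\delta$ on $[\bar t,\bar t+2h]$.

Define $x=P_1-P_{d1}$ and $y=n^\top Qe_1$. By (2), (3) and $\dot Q=QS(\omega-Q^\top\omega_d)$,

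$$|x|\le\Lambda,\qquad\dot x=\tau_u+O(1),\qquad|y|\le\alpha,\qquad|\dot y|\le\Omega+C\alpha.$$

As in (12), we have $\dot q=-\omega_d\times q-\mu_d+Q(\tau_ue_1+f)$. Its component along $n$ gives

$$n^\top\psi=y\dot x-n^\top\dot q-n^\top(\omega_d\times q+\Delta\tilde\nu)+O(\alpha).\tag{24}$$

Integrate (24) over $[t,t+h]$, where $t\in[\bar t,\bar t+h]$. Lemma 1(a) and (23) yield

$$h(D_0-2\delta)\le h\,\Phi\big((F+C)\alpha,\ \Lambda(\Omega+C\alpha)\big)+n^\top\big(q(t)-q(t+h)\big)+C(\alpha+\beta).$$

Averaging over $t$ and using (23) again, we obtain

$$D_0-2\delta\le\Phi\big((F+C)\alpha,\ \Lambda(\Omega+C\alpha)\big)+C(\alpha+\beta)/h^2.$$

Let $X_\infty=\liminf_jF_j\alpha_j\in[0,\infty]$. Pass to the limit along a subsequence realizing $X_\infty$, and then let $\delta\to0$. This gives $D_0\le\Phi(X_\infty,Y)$, where $\Phi(\infty,Y)=Y$. Both conclusions follow from the properties of (5). ∎

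*Proof of Corollary 1.* Proposition 1 gives the upper bound. For the lower bound, note that on a connected path all nominal motions differ only by a time shift, which does not affect the preceding proof.

By periodicity and compactness, $\|\mu_{d\perp}\|$ attains its supremum at some $M\in\mathcal M$ and some phase. Let $n$ be the direction of $\mu_{d\perp}$ there, or any lateral unit vector if the supremum is zero. The vehicle with this $M$, with $f=-d(0)n$ and with $g=0$ is admissible. For this vehicle, $\psi$ is continuous and periodic, and $D_0=D$. Proposition 2 therefore applies. ∎

*Remark 2.* The rate $1/F$ is also optimal for the error $e_{2\pi}$ itself, with no requirement on the along-path position. Take a straight line defined by two planes, and let $\Delta=0$. Then $\omega_d=0$ and $\psi$ is constant. Averaging (24) over arbitrarily long intervals proves Proposition 2 without the hypothesis on $p-p_d$. Since $\angle Q\le\sqrt3\|e_{2\pi}\|$ in this case, no controller keeping (3) achieves an ultimate bound $o(1/F)$ on $\|e_{2\pi}\|$.

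## 5. Numerical example

We evaluate the constants for the vehicle and the elliptic path of scenario (B) in [1]. No simulations are reported. The data are $M_{11}=mI$ with $m=4.137$ kg, $M_{12}=0$ and $U=0.2$ m/s, with the path

$$p_1^2+p_2^2/4=1,\qquad p_1+2p_2+3p_3=1.$$

We take $f$ to be the diagonal linear damping of [1] plus any disturbance of norm at most $4.69$ N. This bound covers the disturbance used there.

The ellipse has semi-axes $2.412$ m and $1.034$ m, so its largest curvature is $\kappa_{\max}\approx2.256\ \mathrm{m^{-1}}$. The lateral damping vanishes when $P_\perp=0$, and hence

$$D=4.69+mU^2\kappa_{\max}\approx5.06\ \mathrm N.$$

| Speed ripple $\Lambda/m$ (m/s) | $\Omega$ (rad/s) | $Y$ (N) | $X^*$ (N·rad) |
|---|---|---|---|
| 1 | 1 | 4.14 | infeasible |
| 1 | 2 | 8.27 | 9.06 |
| 1 | 4 | 16.55 | 6.18 |
| 4 | 4 | 66.19 | 5.27 |

Here $(\Delta\nu_d)_\perp=0$, so Proposition 2 gives the same worst-case constants for every value of the damping coefficients. The table describes the limit $F\to\infty$. We have not estimated $F_0$ for this example.

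## 6. Conclusions

The orientation error left by the controller of [1] can be made arbitrarily small when the thrust is reversible. Under Assumptions 1–4, configuration feedback makes the position and orientation errors $O(1/F)$, from any pose and any prescribed ball of velocities. The boundedness of the velocities and of the unknown forces is part of the conclusion. On connected paths with periodic reference velocities, the leading constant of the worst-case attitude error is optimal.

The result concerns a new control law and does not sharpen the analysis of the VFO-ADR law itself. The new law needs oscillations at a frequency of order $F$ and a high-gain attitude loop. Actuator dynamics and measurement noise were not analysed, and they will limit the useful values of $F$ in practice.

## Appendix A. Proof of Lemma 1

For $A,B>0$, the number $r=\Phi(A,B)<\min\{A,B\}$ satisfies

$$AB-r(A+B)+r^2/2=0.\tag{A.1}$$

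We measure the length of plane curves by $\ell=\int\max\{|dx|,|dy|\}$. We first show that every closed Lipschitz curve in $[-A,A]\times[-B,B]$ satisfies

$$\Big|\oint y\,dx\Big|\le r\,\ell.\tag{A.2}$$

This is the Cheeger inequality of a rectangle for this length (see [18] for the general theory). We give a direct proof.

Consider a simple closed polygon. Let its bounding box have half-sides $A'\le A$ and $B'\le B$, and put $r'=\Phi(A',B')\le r$. The four supporting lines of slope $\pm1$ cut from the box isosceles corner triangles with legs $l_1,\dots,l_4\ge0$. The polygon touches every side of the box, so these triangles have disjoint interiors. Hence the enclosed area is at most $\sum_i(A'B'-l_i^2/2)$.

Now $\max\{|dx|,|dy|\}=\frac12(|d(x+y)|+|d(x-y)|)$. The length of a closed curve is therefore at least the sum of the ranges of $x+y$ and $x-y$. For our polygon this sum equals $\sum_i(A'+B'-l_i)$. By (A.1), applied to $A'$ and $B'$,

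$$\text{area}-r'\ell\le-\tfrac12\sum_i(l_i-r')^2\le0.$$

Any closed polygon, subdivided at its self-intersections, decomposes into simple closed polygons and retraced segments. Thus (A.2) holds for all closed polygons. Approximation by inscribed polygons extends it to Lipschitz curves.

**(a)** Take $A=\Lambda/F$ and $B=\alpha/\Omega$. The curve $(x/F,\ y/\Omega)$ lies in the rectangle and has length at most $h$. Close it by a segment. This adds at most $2\max\{A,B\}$ to the length and changes the integral by at most $2AB$. Since $r\max\{A,B\}\le AB$, inequality (A.2) gives

$$\int y\dot x\,dt\le F\Omega\,(rh+4AB)=h\,\Phi(F\alpha,\Lambda\Omega)+4\Lambda\alpha.$$

**(b)** Take $A=\Lambda$ and $B=X/\Omega$, and work in the plane $(x,\ y/\Omega)$. Remove from the rectangle four corner triangles with legs $r$. The resulting octagon has area $4AB-2r^2$ and perimeter $4(A+B-r)$. By (A.1), their ratio is $r$.

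Move at unit speed from the origin to the octagon, go around it clockwise $j$ times, and return to the origin. Then repeat the whole motion with $(x,y)$ replaced by $(-x,-y)$. The resulting functions satisfy the non-strict versions of the four bounds in (7), and $x$ has zero integral. As $j\to\infty$, the mean of $x'y$ tends to $\Omega r=\Phi(X,\Lambda\Omega)$. Fix $j$ for which this mean exceeds $G$.

Extend both functions by zero, mollify them with a sufficiently narrow kernel, and shift time so that their supports lie inside a slightly longer interval $(0,T)$. The bounds and the zero integral are preserved, and the mean of $x'y$ is still some $G'>G$. Multiplying both functions by $\sqrt{G/G'}<1$ gives (7). ∎
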